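\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lin}{\lambda_{\mathrm{intra}}}
\newcommand{\lout}{\lambda_{\mathrm{inter}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\agr}{agr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

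\title[Lead Matrices without Leaders]{Lead Matrices without Leaders: Spectrum and Community Detection in the Noisy Kuramoto Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lead matrix, the antisymmetric level two part of the path signature, is used to infer network structure from multivariate time series. In a perfectly synchronized network no component leads another, and the lead matrix vanishes. Under noise it fluctuates, and the fluctuations depend on the network. We ask whether they reveal communities, and answer this for identical Kuramoto oscillators in the limit of weak noise and long recordings. On any network that is not dominated by a few slow modes, we show that the norm of the centered lead matrix of the phases is determined by the Kirchhoff index alone, and that slow modes never create an outlier. For the dense Kuramoto Stochastic Block Model (KSBM), we determine the sharp threshold for weak recovery, for every number of communities. With at most six communities, no estimator based on the lead matrix of the phases beats random guessing, however pronounced the communities are, although the covariance matrix of the same recording recovers them exactly. With seven or more, recovery is possible when the communities are pronounced enough. The lead matrix of the sines of the phases has a lower threshold, which depends on the rotation frequency. Finally, we show that splitting the recording into a bounded number of windows removes the obstruction.
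\end{abstract}

\maketitle

\section{Introduction}

Methods that infer a network from its dynamics usually begin by compressing the time series into a matrix of pairwise statistics. Whatever is lost in this step is lost to every algorithm applied afterwards. In this article we determine when the lead matrix loses the communities of a network of coupled oscillators.

\subsection{Motivation: Spontaneous Activity}

The lead matrix $L(\gamma)$ of a path $\gamma$ records the signed area swept by each pair of coordinates. It is the basis of cyclicity analysis~\cite{BS}, which reads the order of activation of brain regions from its leading eigenvector. Nguy\^en, Lee and Stolz~\cite{NLS} proposed the lead matrices $L(\Theta)$ and $L(\sin(\Theta))$ of the phases $\Theta$ as tools for community detection in the \emph{Kuramoto Stochastic Block Model} (KSBM). They observed that both matrices vanish once the communities have merged in phase, and suggested random stimulation as a remedy.

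The simplest random stimulation is background noise, which is present in any recording of spontaneous activity. Noise perturbs the synchronized state at all times, and the network relaxes more slowly between communities than within them. No oscillator leads on average, but the fluctuations of the lead matrix depend on these relaxation rates. This leads to our question:
\begin{center}
\emph{Can communities be recovered from the fluctuations of a lead matrix alone?}
\end{center}
For the covariance matrix, a long enough recording reveals the entire graph. One might expect the same of the lead matrix, at least when the communities are very pronounced. We show that this is false.

\subsection{Lead Matrices of Diffusions}

Most earlier work concerns the mean of the lead matrix, which measures the violation of detailed balance~\cite{GNT}. Kaushik~\cite{Kaushik} studied cyclicity analysis for Ornstein--Uhlenbeck processes. Two works on fluctuations are closest to ours. Du Buisson \emph{et al.}~\cite{DMT} computed the asymptotic variance and the large deviations of a single area for planar linear diffusions. Dela Cruz and Oberhauser~\cite{DO} determined the singular values of the matrix of L\'evy areas of Brownian motion in high dimension, which corresponds to uncoupled oscillators. The experiments in~\cite{NLS} include a KSBM with Brownian noise, but there the communities have distinct frequencies, which create systematic leads. To our knowledge, neither the spectrum nor the information content of the fluctuations has been studied for a large coupled network.

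\subsection{Contribution 1: Spectrum of the Steady State Lead Matrix}

In the eigenbasis of the graph Laplacian, the centered lead matrix of $\Theta$ converges to a Gaussian matrix with independent entries of variance $1/(2(\lambda_\alpha+\lambda_\beta))$. Communities correspond to small eigenvalues, and hence to rows of large variance. Ordinarily a large enough perturbation of this kind creates an outlier, as in the transition of Baik, Ben Arous and P\'ech\'e~\cite{BBP}. Here it does not. We show that the norm is $(\sum_\alpha 1/\lambda_\alpha)^{1/2}$ to leading order, whatever the shape of the Laplacian spectrum, and that the leading eigenvector is asymptotically orthogonal to every fixed mode. The only assumption is that the sum is not dominated by its largest terms.

\subsection{Contribution 2: Sharp Threshold for Community Recovery}

We then consider arbitrary estimators, with no limit on computation. For the KSBM with $n$ communities and fixed edge probabilities, each of $L(\Theta)$ and $L(\sin(\Theta))$ has an explicit signal strength $\delta$. We prove that weak recovery is possible above a threshold $\delta_n^*$ and impossible below it. The signal strength of $L(\Theta)$ takes exactly the values in $(0,1)$, while $\delta_n^*=1$ for $n\le 6$ and $\delta_n^*<1$ for $n\ge7$. Thus $L(\Theta)$ hides up to six communities completely. The signal strength of $L(\sin(\Theta))$ is larger and can exceed $1$.

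The proof reduces the nonlinear dynamics on the random graph to a low-rank antisymmetric matrix model, which we solve using a formula of Chen \emph{et al.}~\cite{CMX}. The resulting variational problem also governs the clustering of Gaussian mixtures with as many samples as dimensions. For aspect ratio $\alpha$, Lesieur \emph{et al.}~\cite{Lesieur} found by methods of statistical physics that the transition in that problem changes type at $4+2\sqrt\alpha$ clusters. This is the origin of the number six, and we include a proof of the inequality that we need.

\subsection{Outline}

In Section~\ref{sec:model}, we derive the Gaussian limit of the lead matrices (Theorem~\ref{thm:gauss}) and locate its spectral edge (Theorem~\ref{thm:edge}). In Section~\ref{sec:detection}, we define weak recovery and introduce the reduced model. Section~\ref{sec:results} contains the recovery threshold (Theorem~\ref{thm:main}) and its consequences. Proofs are collected in Appendix~\ref{app}.

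\section{Stochastic KSBM and its Lead Matrices}\label{sec:model}

\subsection{Stochastic KSBM}

Let $\widetilde C$ be a symmetric $N\times N$ coupling matrix with non-negative entries. We consider identical oscillators with frequency $\omega\ne0$ and noise level $b>0$, started at the synchronized state:
\begin{equation}\label{eq:sde}
d\theta_i=\Big(\omega+\sum_{j}\widetilde C_{ij}\sin(\theta_j-\theta_i)\Big)dt+b\,dW_i,\qquad \theta_i(0)=0.
\end{equation}
The $W_i$ are independent Brownian motions, and $\Theta=(\theta_i)$ is lifted to $\R^N$ as in~\cite{NLS}.

\begin{definition}
(Stochastic KSBM)\\
Fix $n\ge2$, $\kappa>0$ and $0<q<p\le1$, and let $N=nm$. Let $\phi:[N]\to[n]$ be uniformly random among the assignments with $m$ nodes in each community. Given $\phi$, join each pair of nodes independently, with probability $p$ inside a community and $q$ across communities. The \emph{stochastic KSBM} is Equation~\eqref{eq:sde} with $\widetilde C=\kappa A/N$, where $A$ is the adjacency matrix.
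\end{definition}

Write $x\wedge y=xy^\top-yx^\top$. The \emph{lead matrix} of a path $\gamma:[0,T]\to\R^N$ is
\[
L(\gamma)=\frac12\int_0^T(\gamma(t)-\gamma(0))\wedge d\gamma(t).
\]
Its It\^o and Stratonovich versions agree. We study $L=L(f(\Theta))$ for $f\in\{\id,\sin\}$.

Let $H=\diag(\widetilde C\one)-\widetilde C$ be the Laplacian. For a connected network, it has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and orthonormal eigenvectors $e_0=\one/\sqrt N,e_1,\dots,e_{N-1}$. Let $\Pi=I-e_0e_0^\top$. We call $\Pi L\Pi$ the \emph{centered} lead matrix, since it is the lead matrix of the signals after subtracting their population mean. The pair $(\Pi L\Pi,L\one)$ determines $L$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\subsection{Analysis of Steady State Lead Matrices}

\subsubsection{Gaussian Limit}

Define
\begin{align*}
v_{\id}(\lambda,\mu)&=\frac1{2(\lambda+\mu)},& w_{\id}(\lambda)&=\frac1{8\lambda},\\
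v_{\sin}(\lambda,\mu)&=\frac{3}{16(\lambda+\mu)}\Big(1+\frac{\omega^2(\lambda-\mu)^2}{3\lambda\mu((\lambda+\mu)^2+4\omega^2)}\Big),& w_{\sin}(\lambda)&=\frac1{4\lambda^2}+\frac1{8(\lambda^2+4\omega^2)}.
\end{align*}
The kernel $v_{\id}$ is a special case of the variance formula in~\cite{DMT}.

\begin{theorem}\label{thm:gauss}
(Gaussian Lead Matrix)\\
Fix a connected network. With independent standard Gaussian variables $g_{\alpha\beta}$ and $g_\alpha$, let
\[
\Lambda=\sum_{1\le\alpha<\beta}\sqrt{v_f(\lambda_\alpha,\lambda_\beta)}\,g_{\alpha\beta}\,e_\alpha\wedge e_\beta,\qquad \zeta=\sum_{\alpha\ge1}\sqrt{w_f(\lambda_\alpha)}\,g_\alpha e_\alpha.
\]
Let $T_{\id}=T$ and $T_{\sin}=\sqrt T$. Then
\[
\lim_{T\to\infty}\limsup_{b\to0}\;d_{TV}\left(\Big(\frac{\Pi L\Pi}{b^2\sqrt T},\frac{L\one}{bN\omega T_f}\Big),(\Lambda,\zeta)\right)=0.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:gauss}.
\end{proof}

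The limit is random, so a longer recording does not average out the fluctuations. Since the convergence is in total variation, statements about arbitrary functions of $(\Lambda,\zeta)$ transfer to the nonlinear model.

\subsubsection{Spectral Edge}

Let $\cR=\sum_{\alpha\ge1}1/\lambda_\alpha$. Then $N\cR$ is the \emph{Kirchhoff index} of the network, the sum of the effective resistances between all pairs of nodes.

\begin{theorem}\label{thm:edge}
(Kirchhoff Index and Spectral Edge)\\
Let $f=\id$, and consider any sequence of connected networks with $\lambda_1\cR/\log^3N\to\infty$. Then
\[
\|\Lambda\|/\sqrt{\cR}\to1\quad\text{in probability.}
\]
Moreover, fix $\epsilon>0$, and let $P$ be the projection onto a deterministic subspace of $\one^\perp$ of bounded dimension. With probability tending to one, every unit vector $y\in\mathbb C^N$ with $y^*(\imath\Lambda)y\ge(1-\epsilon)\sqrt{\cR}$ satisfies $|Py|^2\le4\sqrt\epsilon$.
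\end{theorem}
\begin{proof}
Appendix~\ref{app:edge}.
\end{proof}

In particular, the leading eigenvector is asymptotically orthogonal to the Fiedler vector $e_1$. The variance profile $1/(\lambda_\alpha+\lambda_\beta)$ is that of the Gaussian part of Kontsevich's matrix model~\cite{Kontsevich}, and the proof rests on a quadratic identity analogous to a loop equation for that model.

\section{Lead Matrices for Community Detection}\label{sec:detection}

\subsection{Weak Recovery}

We now consider the stochastic KSBM with $n,p,q,\kappa,\omega$ fixed and known. Constants $c,C>0$ may depend on them. The \emph{agreement} of an estimate $\hat\phi:[N]\to[n]$ is
\[
\agr(\phi,\hat\phi)=\max_{\varsigma\in S_n}\frac1N\#\{i:\phi(i)=\varsigma(\hat\phi(i))\}\ge\frac1n .
\]

\begin{definition}\label{def:recovery}
(Weak Recovery)\\
Let $a_N(b,T)$ be the largest expected agreement of any estimator based on $L(f(\Theta))$. Weak recovery is \emph{possible}, respectively \emph{impossible}, if
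\[
\liminf_{N\to\infty}\liminf_{T\to\infty}\liminf_{b\to0}a_N(b,T)>\frac1n,\qquad\text{respectively}\qquad \limsup_{N\to\infty}\limsup_{T\to\infty}\limsup_{b\to0}a_N(b,T)=\frac1n .
\]
\end{definition}

Let $k=n-1$, and let $x_1,\dots,x_n\in\R^k$ be the vertices of a regular simplex, with $\langle x_r,x_s\rangle=n1_{r=s}-1$. Let $X=X_\phi\in\R^{N\times k}$ have rows $x_{\phi(i)}$. Then $P_\phi=XX^\top/N$ projects onto the vectors in $\one^\perp$ that are constant on communities, and
\[
\E[H\mid\phi]=\lin(\Pi-P_\phi)+\lout P_\phi,\qquad \lin=\frac{\kappa(p+kq)}n,\qquad\lout=\kappa q.
\]
We define the \emph{signal strength} by $1+\delta_f=v_f(\lout,\lin)/v_f(\lin,\lin)$. Explicitly,
\begin{equation}\label{eq:delta}
\delta_{\id}=\frac{p-q}{p+(2n-1)q},\qquad
\delta_{\sin}=\delta_{\id}+\frac{\delta_{\id}^2}{3(1-\delta_{\id})}\cdot\frac{4\omega^2}{(\lin+\lout)^2+4\omega^2}.
\end{equation}

\subsection{Reduced Model}

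We equip the antisymmetric $N\times N$ matrices with the Euclidean norm $|B|^2=\sum_{i<j}B_{ij}^2$. For symmetric $E$, let $\cD(E)$ be the operator $B\mapsto EB+BE$ on this space.

\begin{definition}
(Reduced Model)\\
Let $G$ be a standard Gaussian antisymmetric matrix, and let $U\in\R^{N\times k}$ be standard Gaussian, with $G,U,\phi$ independent. The \emph{reduced model} with signal strength $\delta$ is
\[
B^0=G+\sqrt{\delta/N}\,(XU^\top-UX^\top).
\]
Given $\phi$, it is a centered Gaussian matrix with covariance $\Sigma_\phi=I+\delta\cD(P_\phi)$.
\end{definition}

To compare it with the KSBM, let $B=v_f(\lin,\lin)^{-1/2}\Lambda+e_0\wedge g$, where $g$ is an independent standard Gaussian vector. On the event that the graph is disconnected, whose probability tends to zero, we set $(\Lambda,\zeta)=0$. The random degrees of the graph perturb the variances of all entries of $B$, and the next lemma corrects for them. We write $\KL$ for relative entropy.

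\begin{lemma}\label{lem:reduction}
(Reduction)\\
Let $\delta=\delta_f$. On an extended probability space there are a diagonal matrix $d$, a vector $\zeta'$ and an antisymmetric matrix $B'$ with the following properties.
\begin{enumerate}
\item With probability tending to one, $\|d\|\le N^{-1/3}$, $B'=e^{d/4}Be^{d/4}$ and $\zeta'=\zeta$.
\item The law of $(\phi,B',d,\zeta')$ has relative entropy $o(N)$ with respect to the product of the law of $(\phi,B^0)$ and some law for $(d,\zeta')$.
\item There is a coupling with the reduced model, using the same $\phi$, in which $\E|B'-B^0|^2=o(N)$ and $\|B-B^0\|/\sqrt N\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app:reduction}.
\end{proof}

The reduced model is governed by a function of one variable. Let $x$ be a uniformly random vertex of the simplex, and let $z\sim\cN(0,I_k)$ be independent of it. Set
\begin{equation}\label{eq:F}
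\psi(s)=\KL(\sqrt s\,x+z\,\|\,z),\qquad F(\delta,h)=\max_{0\le y<1}\Big\{\psi(h+\delta y)+\frac k2\big(y+\log(1-y)\big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:free}
(Free Energy)\\
Let $h\ge0$ and $Y=\sqrt h\,X+Z$, where $Z\in\R^{N\times k}$ is independent and standard Gaussian. Then
\[
\frac1N\KL\big((B^0,Y)\,\|\,(G,Z)\big)\to F(\delta,h).
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:free}.
\end{proof}

\begin{lemma}\label{lem:scalar}
(Simplex Channel)\\
The function $\psi$ is smooth and strictly increasing, and $\psi'(s)=\frac k2\big(s+\frac{n-4}2s^2+O(s^3)\big)$ as $s\to0$. If $n\le6$, then $\psi'(s)<\frac k2\frac s{1-s}$ for all $0<s<1$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:scalar}.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Recovering Community Structure}

Let $\delta_n^*=\inf\{\delta>0:F(\delta,0)>0\}$. This number depends only on $n$.

\begin{theorem}\label{thm:main}
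(Recovery Threshold)\\
Consider the stochastic KSBM with any $n\ge2$, and let $f\in\{\id,\sin\}$.
\begin{enumerate}
\item Weak recovery from $L(f(\Theta))$ is possible if $\delta_f>\delta_n^*$ and impossible if $\delta_f<\delta_n^*$.
\item If $n\le6$, then $\delta_n^*=1$, and weak recovery is also impossible at $\delta_f=1$.
\item If $n\ge7$, then $0<\delta_n^*<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

Substituting Equation~\eqref{eq:delta} gives the answer to our question.

\begin{corollary}
(Hidden Communities)\\
If $n\le6$, then weak recovery from $L(\Theta)$ is impossible for all $p,q,\kappa,\omega$, and weak recovery from $L(\sin(\Theta))$ is possible if and only if
\[
\omega^2(p-q)^2>3q^2\big(\kappa^2(p+(2n-1)q)^2+4n^2\omega^2\big).
\]
If $n\ge7$, then weak recovery from $L(\Theta)$ is possible whenever $q/p$ is small enough.
\end{corollary}

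The loss is due to the lead matrix and not to the recording. In the same limit, the time average of $b^{-2}\Pi\Theta\Theta^\top\Pi$ converges to half the pseudoinverse of $H$. This determines the graph, which determines the communities exactly with probability tending to one~\cite{Abbe}.

\subsection{Leading Eigenvector}

The eigenvector used in cyclicity analysis becomes informative at $\delta_f=1$. It therefore has the optimal threshold exactly when $n\le6$.

\begin{proposition}\label{prop:spectral}
(Spectral Threshold)\\
Let $y$ be a leading unit eigenvector of $\imath\Lambda$ in the stochastic KSBM. If $\delta_f\le1$, then $|P_\phi y|\to0$ in probability. If $\delta_f>1$, then $|P_\phi y|\ge c$ with probability tending to one.
\end{proposition}
\begin{proof}
Appendix~\ref{app:spectral}.
\end{proof}

\subsection{Window-Split Lead Matrices}

In~\cite{NLS}, a recording is split because its dynamics pass through different regimes. Splitting turns out to help even when there is only one regime.

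\begin{proposition}\label{prop:windows}
(Window Split)\\
For a fixed connected graph, the centered lead matrices of $J$ consecutive windows of length $T$, divided by $b^2\sqrt T$, converge in law to independent copies $\Lambda_1,\dots,\Lambda_J$ of $\Lambda$ as $b\to0$ and then $T\to\infty$. Let $\hat P$ project onto the top $k$ eigenvectors of $\sum_j\Lambda_j^\top\Lambda_j$. In the stochastic KSBM, with probability tending to one,
\[
\|\hat P-P_\phi\|\le C/\sqrt J,
\]
where $C$ does not depend on $J$.
\end{proposition}
\begin{proof}
Appendix~\ref{app:spectral}.
\end{proof}

\section{Discussion}

A slow mode makes large excursions, which the covariance matrix detects. These excursions enclose little area, because the fast modes reverse direction many times during each of them. Slowing one of two equally fast modes can at most double the variance of their area, and doubling is exactly the critical perturbation. The matrix $L(\sin(\Theta))$ escapes this bound because the rotation modulates the area at frequency $2\omega$.

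Our results suggest two uses. Theorem~\ref{thm:edge} provides a null value for cyclicity analysis, since a centered lead matrix of norm $b^2\sqrt{T\cR}$ arises without any systematic lead. Proposition~\ref{prop:windows} shows that for spontaneous activity, one should square the lead matrices of separate windows before adding them.

The limits are taken in the order $b\to0$, $T\to\infty$, $N\to\infty$. In particular, they exclude phase slips, and we give no rates. The recovery threshold assumes identical frequencies and fixed $q>0$, so it does not cover the assortative KSBM of~\cite{NLS}, in which $\lout$ is of order $1/N$. Finally, our estimator for $\delta_n^*<\delta_f\le1$ samples from the posterior distribution, and we do not know whether recovery is possible there in polynomial time.

\appendix
\section{Proofs and Technical Results}\label{app}

\subsection{Gaussian Limit}\label{app:gauss}

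We use two facts about random vectors of fixed dimension on Wiener space.
\begin{itemize}
\item[(W1)] Suppose that each component lies in a fixed Wiener chaos and converges in law to a Gaussian, and that the covariance matrices converge to an invertible matrix. Then the vectors converge in total variation to the corresponding Gaussian vector~\cite{NP}, and their Malliavin matrices converge in $L^2$ to an invertible constant matrix~\cite{NO}.
\item[(W2)] Suppose that $V_j\to V$ in every Malliavin--Sobolev space $\mathbb D^{1,r}$, $r<\infty$. Restrict Wiener measure to the event that the Malliavin matrix of $V$ is invertible. Then its images under $V_j$ converge in total variation to its image under $V$~\cite{ABP}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Weak noise.} Write $\Theta=\omega t\one+b\xi^b$ and $f(\Theta)=f(\omega t)\one+b\eta^b$. By bilinearity and integration by parts,
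\[
L=b^2L(\eta^b)+b\,y^b\wedge\one,\qquad y^b=\omega\int_0^Tf'(\omega t)\eta^b(t)\,dt-\tfrac12f(\omega T)\eta^b(T).
\]
Hence $\Pi L\Pi/b^2=\Pi L(\eta^b)\Pi$ and $L\one/(bN)=\Pi y^b+(b/N)\Pi L(\eta^b)\one$.

The process $\xi^b$ has unit additive noise. Its drift is smooth in $(b,\xi)$, including at $b=0$, and has bounded derivatives in $\xi$. Also $\eta_i^b=\xi_i^b\int_0^1f'(\omega t+sb\xi_i^b)\,ds$ is a smooth function of $(b,t,\xi^b)$ whose derivatives grow polynomially. The usual Gr\"onwall and Burkholder estimates, applied to $\xi^b$ and its Malliavin derivative, show that for fixed $T$ the pair in the theorem converges in every $\mathbb D^{1,r}$ to its value $V_T$ at $b=0$. By (W1) and (W2), it remains to check the hypotheses of (W1) for $V_T$ as $T\to\infty$, in the coordinates given by the $e_\alpha$.

\emph{Long time.} At $b=0$ we have $\eta^0=f'(\omega t)\xi^0$. The coordinates $\xi_\alpha=\langle e_\alpha,\xi^0\rangle$ are independent and satisfy $d\xi_\alpha=-\lambda_\alpha\xi_\alpha dt+dW_\alpha$. For $1\le\alpha<\beta$,
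\[
e_\alpha^\top L(\eta^0)e_\beta=\frac12\int_0^Tf'(\omega t)^2(\xi_\alpha d\xi_\beta-\xi_\beta d\xi_\alpha).
\]
These entries lie in the second chaos, and those of $y^0$ lie in the first. The symmetries $W_\alpha\mapsto-W_\alpha$ show that distinct components of $V_T$ are uncorrelated.

For real $\nu$, let $c_\nu=(\lambda_\beta-\lambda_\alpha)/(2(\lambda_\alpha+\lambda_\beta-\imath\nu))$. It\^o's formula gives
\[
\tfrac12e^{\imath\nu t}(\xi_\alpha d\xi_\beta-\xi_\beta d\xi_\alpha)=c_\nu\,d(e^{\imath\nu t}\xi_\alpha\xi_\beta)+e^{\imath\nu t}\big((\tfrac12-c_\nu)\xi_\alpha dW_\beta-(\tfrac12+c_\nu)\xi_\beta dW_\alpha\big).
\]
The integral of the first term is bounded in $L^2$. The second term is a martingale increment with asymptotic variance rate
\[
S(\nu)=\frac{|\frac12-c_\nu|^2}{2\lambda_\alpha}+\frac{|\frac12+c_\nu|^2}{2\lambda_\beta}=\frac{(\lambda_\alpha+\lambda_\beta)(4\lambda_\alpha\lambda_\beta+\nu^2)}{8\lambda_\alpha\lambda_\beta((\lambda_\alpha+\lambda_\beta)^2+\nu^2)}.
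\]
Time averages of $\xi_\alpha^2$ against periodic functions converge in $L^2$, because correlations decay exponentially. The martingale central limit theorem therefore applies, and variances converge. For $f=\id$ the limiting variance is $S(0)=v_{\id}$. For $f=\sin$ we have $f'(\omega t)^2=\frac12+\frac12\cos2\omega t$, so it is $\frac14S(0)+\frac18S(2\omega)=v_{\sin}$.

The components of $\Pi y^0$ are Gaussian. Up to a term bounded in $L^2$, we have $\int_0^Te^{\imath\nu t}\xi_\alpha dt=(\lambda_\alpha-\imath\nu)^{-1}\int_0^Te^{\imath\nu t}dW_\alpha$. For $f=\sin$ this gives the limiting variance $w_{\sin}$. For $f=\id$ the term $-\frac12\omega T\xi_\alpha(T)$ dominates, and gives $w_{\id}$.
\end{proof}

\subsection{Spectral Edge}\label{app:edge}

\begin{lemma}\label{lem:edge}
Let $\Gamma$ be an antisymmetric matrix of size at most $N$, with independent centered Gaussian entries of variance $v_{\alpha\beta}=v_{\beta\alpha}$ above the diagonal. Assume that $\max_\alpha\sum_\beta v_{\alpha\beta}=O(1)$ and $\max v_{\alpha\beta}=o(\log^{-3}N)$. Call a positive vector $g$ \emph{$z$-admissible} if
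\[
\frac1{g_\alpha}+\sum_{\beta\ne\alpha}v_{\alpha\beta}g_\beta\le z\quad\text{for all }\alpha.
\]
\begin{enumerate}
\item $\|\Gamma\|=z_*+o_{\mathbb P}(1)$, where $z_*$ is the infimum of the $z$ that have an admissible vector.
\item Fix $\eta>0$. If $g$ is $z$-admissible and $\max g_\alpha\le1/(2\eta)$, then $\lambda_{\max}(\imath\Gamma+\eta P)\le z+o_{\mathbb P}(1)$ for every deterministic orthogonal projection $P$ of bounded rank.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal S(M)=\E[\Gamma M\Gamma^\top]$. Under our assumptions, \cite[Corollary 2.3]{BCSH} and Lehner's formula~\cite{Lehner}, in the form~\cite[(1.6)]{BCSH}, state that for deterministic self-adjoint $E$,
\[
\lambda_{\max}(E+\imath\Gamma)=\inf_{M>0}\lambda_{\max}\big(E+M^{-1}+\mathcal S(M)\big)+o_{\mathbb P}(1).
\]
The map $\mathcal S$ preserves diagonal matrices, and $\mathcal S(M)_{\alpha\alpha}=\sum_{\beta\ne\alpha}v_{\alpha\beta}M_{\beta\beta}$. Since $(M^{-1})_{\alpha\alpha}\ge1/M_{\alpha\alpha}$, the infimum for $E=0$ is $z_*$. The spectrum of $\imath\Gamma$ is symmetric, which proves (1).

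For (2), take $E=\eta P$ and $M=(\diag(g)^{-1}-\eta P)^{-1}$. Then $M'=M-\diag(g)$ is positive semidefinite, of bounded rank and of norm at most $1/\eta$. Thus $\|\mathcal S(M')\|\le2\max v_{\alpha\beta}\tr M'=o(1)$, and $E+M^{-1}+\mathcal S(M)\le zI+\mathcal S(M')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Rescale $H$ so that $\cR=1$. Then $1/\lambda_1=o(\log^{-3}N)$, and Lemma~\ref{lem:edge} applies to $\Lambda$ in the basis $(e_\alpha)_{\alpha\ge1}$. Let $V_{\alpha\beta}=1/(2(\lambda_\alpha+\lambda_\beta))$, including the diagonal, and let $u(g)=\sum_\alpha g_\alpha/\lambda_\alpha$. Products of vectors are taken entrywise. Symmetrizing in $\alpha$ and $\beta$ gives the key identity
\begin{equation}\label{eq:loop}
u(g\cdot Vg)=\frac14\sum_{\alpha,\beta}\frac{g_\alpha g_\beta}{\lambda_\alpha+\lambda_\beta}\Big(\frac1{\lambda_\alpha}+\frac1{\lambda_\beta}\Big)=\frac{u(g)^2}4.
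\end{equation}

\emph{Upper bound.} Fix $z>1$ and iterate $g\mapsto(\one+g\cdot Vg)/z$ from $g=0$. The iterates increase. By~\eqref{eq:loop}, their values of $u$ follow $u\mapsto(1+u^2/4)/z$, so they stay below the fixed point $2(z-\sqrt{z^2-1})$. The iterates therefore converge to a positive solution of $1/g_\alpha+(Vg)_\alpha=z$. Hence $z_*\le1$. Since $(Vg)_\alpha\le u(g)/2$, we also obtain
\begin{equation}\label{eq:gbound}
g_\alpha\le(z^2-1)^{-1/2}\quad\text{for every }\alpha,
\end{equation}
however small $\lambda_\alpha$ is compared with the other eigenvalues.

\emph{Lower bound.} Let $g$ be $z$-admissible, and put $g'_\alpha=\min(g_\alpha,2\sqrt{\lambda_1})$. Then $1/g'_\alpha+(Vg')_\alpha\le z':=z+\lambda_1^{-1/2}$. Multiplying by $g'$ and applying $u$ gives $1+u(g')^2/4\le z'u(g')$, so $z'\ge1$. Thus $z_*\to1$.

\emph{Eigenvectors.} We use a low-rank perturbation, as in~\cite[Theorem 2.9]{BCSH}. Take $\eta=\sqrt\epsilon$ and $z=\sqrt{1+4\eta^2}\le1+2\epsilon$. By~\eqref{eq:gbound} and Lemma~\ref{lem:edge}(2), every $y$ as in the theorem satisfies $1-\epsilon+\sqrt\epsilon\,|Py|^2\le1+2\epsilon+o_{\mathbb P}(1)$.
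\end{proof}

\subsection{Reduction}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\epsilon=N^{-1/3}$. Write $(H-\E[H\mid\phi])/\lin=\Delta-\Xi$, where $\Delta$ is diagonal and $\Xi$ has zero diagonal. They are the centered degrees and the centered adjacency matrix, multiplied by $\kappa/(N\lin)$. Diagonalizing $E$ and polarizing gives
\begin{equation}\label{eq:trace}
\tr\big(\cD(E)\cD(E')\big)=(N-2)\tr(EE')+\tr E\tr E',\qquad\text{so}\qquad\|\cD(E)\|_F^2\le2N\|E\|_F^2.
\end{equation}

\emph{Step 1: the degrees are close to a vector independent of $\phi$.} Given $\phi$, each $\sqrt N\Delta_{ii}$ has variance $\sigma^2+O(1/N)$, for a constant $\sigma>0$. Add independent $\cN(0,\eta^2)$ noise to the centered edge indicator of every pair of nodes. This changes the vector $(\sqrt N\Delta_{ii})_i$ by $O(\eta\sqrt N)$ in $L^2$. Call the new vector $S$.

A smoothed indicator $\chi_{ij}$ with density $\varrho$ has the bounded Stein kernel $t_{ij}(y)=\varrho(y)^{-1}\int_y^\infty s\varrho(s)\,ds$. A Stein kernel for $S$ is therefore the conditional expectation, given $S$, of
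\[
\frac{\kappa^2}{N\lin^2}\sum_{i<j}t_{ij}(\chi_{ij})\,\one_{\{i,j\}}\one_{\{i,j\}}^\top .
\]
The off-diagonal entries of this matrix are $O_\eta(1/N)$. Its diagonal entries have variance $O_\eta(1/N)$ and mean $\sigma_\eta^2+O(1/N)$, where $\sigma_\eta^2=\sigma^2+(\kappa\eta/\lin)^2$. Its mean squared Frobenius distance to $\sigma_\eta^2I$ is thus $O_\eta(1)$. The Wasserstein distance $W_2$ to a standard Gaussian is at most the root mean squared Frobenius distance of a Stein kernel to $I$~\cite[Proposition 3.1]{LNP}. Hence $(\sqrt N\Delta_{ii})_i$ is within $C\eta\sqrt N+O_\eta(1)$ of $\cN(0,\sigma^2I)$ in $W_2$, for every small $\eta$.

Optimal coupling given $\phi$ now yields a diagonal matrix $d$ with i.i.d.\ $\cN(0,\sigma^2/N)$ entries, independent of $\phi$, such that $\E\|d-\Delta\|_F^2=o(1)$. We take $d$ conditionally independent of $(A,B,\zeta)$ given $(\phi,\Delta)$. The event
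\[
\cO=\{\|\Xi\|,\|\Delta\|,\|d\|\le\epsilon\}
\]
has probability tending to one, since all three norms are $O_{\mathbb P}(\sqrt{\log N/N})$.

\emph{Step 2: the covariance given the graph.} We work on $\cO$, and put $E=\Delta-\Xi$. Then $H$ has $k$ eigenvalues $\lout+O(\epsilon)$ and $N-n$ \emph{bulk} eigenvalues $\lin+O(\epsilon)$. Let $\tilde P$ be the spectral projection for the former, and let $\tilde E=(H/\lin-I)(\Pi-\tilde P)$. The Davis--Kahan theorem gives $\|\tilde P-P_\phi\|=O(\epsilon)$. Therefore
\[
\tilde E-E=\tilde P-P_\phi+(\lout P_\phi-H\tilde P)/\lin
\]
has bounded rank and norm $O(\epsilon)$.

Let $\Sigma_A$ be the covariance of $B$ given the graph. For both choices of $f$,
\[
\frac{v_f(\lin(1+s),\lin(1+t))}{v_f(\lin,\lin)}=1-\frac{s+t}2+O(s^2+t^2).
\]
The operator $\Sigma_A-I-\delta\cD(\tilde P)+\frac12\cD(\tilde E)$ is diagonal in the basis $e_\alpha\wedge e_\beta$. Its entries are $O(\epsilon^2)$ when both indices are in the bulk, $O(\epsilon)$ when one is, and $O(1)$ for the at most $n^2$ other pairs. With~\eqref{eq:trace}, this gives
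\[
\|\Sigma_A-\Sigma_\phi+\tfrac12\cD(\Delta-\Xi)\|_F^2=O(N^2\epsilon^4+N\epsilon^2+1)=O(N^{2/3}).
\]
On $\cO$, define $B'$ and $\zeta'$ as in (1). Given $(\phi,A,d)$, the covariance of $B'$ is $\Sigma'=e^{\cD(d)/4}\Sigma_Ae^{\cD(d)/4}$. We expand the exponentials and use that $\Sigma_\phi-I$ has rank $O(N)$. Each new error term either has norm $O(\epsilon^2)$, or has norm $O(\epsilon)$ and rank $O(N)$. Thus
\[
\|\Sigma'-\Sigma_\phi-\tfrac12\cD(\Xi)\|_F^2\le CN^{2/3}+CN\|d-\Delta\|_F^2.
\]
The covariance of $\zeta$ is within squared Frobenius distance $O(N\epsilon^2+1)$ of $w_f(\lin)\Pi$.

Let $\Xi^\circ=\Xi1_{\|\Xi\|\le\epsilon}$, and define
\[
\mu_A=\cN\big(0,\Sigma_\phi+\tfrac12\cD(\Xi^\circ)\big)\otimes\cN(0,w_f(\lin)\Pi),\qquad\mu_0=\cN(0,\Sigma_\phi)\otimes\cN(0,w_f(\lin)\Pi).
\]
Outside $\cO$, we draw $(B',\zeta')$ from $\mu_A$. For centered Gaussian laws whose covariances have spectrum in a fixed compact subset of $(0,\infty)$, the relative entropy is at most $C$ times the squared Frobenius distance of the covariances. Hence the law of $(B',\zeta')$ given $(\phi,A,d)$ has expected relative entropy $o(N)$ with respect to $\mu_A$. Let $\mu$ be its law given $(\phi,\Delta,d)$, and let $\bar\mu=\E[\mu_A\mid\phi,\Delta]$. By joint convexity, $\E\KL(\mu\|\bar\mu)=o(N)$.

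\emph{Step 3: averaging over the graph.} The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
\KL(\mu\|\mu_0)\le2\KL(\mu\|\bar\mu)+\log\int(d\bar\mu/d\mu_0)^2\,d\mu_0.
\end{equation}
Let $\Xi_1,\Xi_2$ be independent copies of $\Xi$ given $(\phi,\Delta)$, and let $K_j=\frac12\Sigma_\phi^{-1/2}\cD(\Xi_j^\circ)\Sigma_\phi^{-1/2}$. Then $\|K_j\|\le\epsilon$, and the integral in~\eqref{eq:DV} equals $\E[\det(I-K_1K_2)^{-1/2}\mid\phi,\Delta]$. Let $Q=N\tr(\Xi_1\Xi_2)$. Since $\Sigma_\phi^{-1}-I$ has rank $O(N)$, Equation~\eqref{eq:trace} gives
\[
-\tfrac12\log\det(I-K_1K_2)=\tfrac12\tr(K_1K_2)+O(N^2\epsilon^4)\le|Q|+O(N^{2/3}).
\]
For two graphs that are independent given only $\phi$, the variable $Q$ is a sum of fewer than $N^2$ independent centered terms of size $O(1/N)$. In that case $\E e^{t|Q|}\le2e^{Ct^2}$. Conditioning both graphs on their degrees and using Jensen's inequality, we get for $t\ge1$
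\[
\log\E[e^{|Q|}\mid\phi,\Delta]\le\frac1t\log\frac{2e^{Ct^2}}{\mathbb P(\Delta\mid\phi)^2}.
\]
The matrix $\Delta$ takes at most $N^N$ values, so $\E\log(1/\mathbb P(\Delta\mid\phi))\le N\log N$. With $t=\sqrt N$, the right side has expectation $O(\sqrt N\log N)$. Thus $\E\KL(\mu\|\mu_0)=o(N)$. Since $d$ is independent of $\phi$, this proves (2).

Finally, Talagrand's inequality~\cite{Talagrand} states that $W_2^2(\nu,\cN(0,\Sigma))\le2\|\Sigma\|\KL(\nu\|\cN(0,\Sigma))$. Applied to the law of $B'$ given $\phi$, it gives the first part of (3). The second part follows from (1) and $\E\|B^0\|^2=O(N)$.
\end{proof}

\subsection{Free Energy}\label{app:free}

We use the following case of~\cite[Theorem 1.1 and Lemmas 2.1--2.3]{CMX}. Let $\mathbf X\in\R^{N\times K}$ have bounded i.i.d.\ rows, and let $\Omega\in\R^{K\times K}$ and $t\ge0$. For positive semidefinite $\bh$, observe $\sqrt{2t/N}\,\mathbf X\Omega\mathbf X^\top$ and $\mathbf X\sqrt{2\bh}$ in independent standard Gaussian noise. Let $N\bF_N(\bh)$ be the relative entropy of the observations with respect to pure noise, and let $\Psi(\bh)$ be the value of $\bF_N(\bh)$ at $t=0$. Then
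\begin{equation}\label{eq:CMX}
\bF_N(\bh)\to\bF(\bh)=\sup_{Q\succeq0}\big\{\tr(Q\bh)-\Psi^*(Q)+t\tr(\Omega^\top Q\Omega Q)\big\},
\end{equation}
where $\Psi^*(Q)=\sup_{\bh\succeq0}\{\tr(Q\bh)-\Psi(\bh)\}$. The functions $\bF_N$ are convex, $C^1$ and uniformly Lipschitz, and $\nabla\bF_N$ is nondecreasing for the semidefinite order.

\begin{proof}[Proof of Lemma~\ref{lem:free}]
\emph{Step 1: changing the prior.} For random vectors $S_0,S_1$ and independent standard Gaussian noise $z$,
\begin{equation}\label{eq:cont}
|\KL(S_1+z\|z)-\KL(S_0+z\|z)|\le(\|S_0\|_{L^2}+\|S_1\|_{L^2})\|S_1-S_0\|_{L^2}.
\end{equation}
Indeed, along $S_s=(1-s)S_0+sS_1$ the derivative is $\E\langle\E[S_s\mid S_s+z],S_1-S_0\rangle$; compare~\cite{LM}. We replace the balanced labels by i.i.d.\ uniform labels, which changes $O(\sqrt N)$ of them on average. We also replace each row $u$ of $U$ by $u1_{|u|\le R}$. By~\eqref{eq:cont}, the quantity in the lemma changes by an amount that vanishes as $N\to\infty$ and then $R\to\infty$. After these changes it equals $\bF_N(\diag(\frac h2I_k,0))$, with
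\[
\mathbf X=(X,U),\qquad\Omega=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix},\qquad t=\delta/4,
\]
because the symmetric part of the matrix observation is pure noise.

\emph{Step 2: symmetry.} Consider the group generated by $\diag(I_k,-I_k)$ and the matrices $\diag(O,O)$, where $O$ is a symmetry of the simplex. It preserves the law of a row of $\mathbf X$, and it preserves $\Omega$ up to sign. So $\bF_N$ and $\Psi$ are invariant under conjugation by this group. By irreducibility, the invariant symmetric matrices are those of the form $\diag(aI_k,yI_k)$.

We claim that for invariant $\bh$, the supremum in~\eqref{eq:CMX} can be restricted to invariant $Q$. Both suprema are Lipschitz in $\bh$, because $\Psi^*$ is infinite outside a bounded set. Replacing $\bh$ by $\bh+sI$ for suitable small $s$, we may thus assume that $\bh\succ0$ and that $s\mapsto\bF(\bh+sI)$ is differentiable at $0$. Pass to a subsequence along which $\nabla\bF_N(\bh)\to Q_0$. The matrix $Q_0$ is invariant. If $\|\bh'-\bh\|\le s$, then both $\nabla\bF_N(\bh')$ and $\nabla\bF_N(\bh)$ lie between $\nabla\bF_N(\bh-sI)$ and $\nabla\bF_N(\bh+sI)$. By convexity,
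\begin{align*}
\|\nabla\bF_N(\bh')-\nabla\bF_N(\bh)\|&\le\tr\big(\nabla\bF_N(\bh+sI)-\nabla\bF_N(\bh-sI)\big)\\
&\le s^{-1}\big(\bF_N(\bh+2sI)-\bF_N(\bh+sI)-\bF_N(\bh-sI)+\bF_N(\bh-2sI)\big).
\end{align*}
The right side vanishes as $N\to\infty$ and then $s\to0$. Hence $\bF$ is differentiable at $\bh$ with gradient $Q_0$. Every maximizer in~\eqref{eq:CMX} is a subgradient of $\bF$ at $\bh$, so it equals $Q_0$. This proves the claim.

\emph{Step 3: evaluation.} Define $\psi_R$ like $\psi$, with a truncated row of $U$ in place of $x$. Let $\psi^*(a)=\sup_{s\ge0}\{kas/2-\psi(s)\}$, and similarly for $\psi_R$. For $Q=\diag(aI_k,yI_k)$, convexity of $\Psi$ allows us to restrict the supremum defining $\Psi^*(Q)$ to invariant $\bh$. This gives $\Psi^*(Q)=\psi^*(a)+\psi_R^*(y)$. Also $t\tr(\Omega^\top Q\Omega Q)=k\delta ay/2$. The limit is therefore
\[
\sup_{a,y\ge0}\Big\{\frac{ka(h+\delta y)}2-\psi^*(a)-\psi_R^*(y)\Big\}=\sup_{0\le a\le1}\Big\{\frac{kah}2-\psi^*(a)+\psi_R(\delta a)\Big\}.
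\]
As $R\to\infty$, Equation~\eqref{eq:cont} shows that $\psi_R(s)\to\psi_\infty(s)=\frac k2(s-\log(1+s))$ locally uniformly. So we may replace $\psi_R$ by $\psi_\infty$ on both sides. We have $\psi_\infty^*(y)=-\frac k2(y+\log(1-y))$ for $y<1$, and $\psi_\infty^*(y)=\infty$ otherwise. Taking the supremum over $a$ first on the left gives $F(\delta,h)$.
\end{proof}

\subsection{Simplex Channel}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Observe the process $sx+W(s)$, where $W$ is a Brownian motion in $\R^k$. Let $\pi_r(s)$ be the posterior probability of $x_r$, and let $\bar x=\sum_r\pi_rx_r$. Put
\[
\rho_r=n\pi_r-1=\langle x_r,\bar x\rangle,\qquad a_j=\frac1n\sum_r\rho_r^j,\qquad a=a_2=|\bar x|^2,\qquad\Phi=2a_3-a^2.
\]
The I-MMSE identity~\cite{GSV} gives $\psi'=\frac k2M$, where $M(s)=\E a/k$ is positive for $s>0$. The filtering equation is $d\pi_r=\pi_r\langle x_r-\bar x,d\hat W\rangle$ for a Brownian motion $\hat W$. Hence the $\rho_r$ are bounded martingales with
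\[
d\langle\rho_r,\rho_{r'}\rangle=(1+\rho_r)(1+\rho_{r'})(n1_{r=r'}-1-\rho_r-\rho_{r'}+a)\,ds.
\]
Their generator $\cG$ preserves polynomials, so $M$ is smooth. Using $a_1=0$, we find
\begin{align*}
\cG a&=k+(k-3)a-\Phi,\\
\cG a_3&=3(k+a)(2a+a_3)-6(a+2a_3+a_4),\\
\cG(a^2)&=2a\,\cG a+4(a+2a_3+a_4-3a^2-2aa_3+a^3).
\end{align*}
Consequently,
\begin{align}
M'&=1+(n-4)M-\E\Phi/k,\label{eq:M}\\
\cG\Phi&=(10k-16)a+(6k-32)a_3+(30-2k)a^2-16a_4+18aa_3-6a^3.\label{eq:Phi}
\end{align}
Both $\Phi$ and $\cG\Phi$ vanish at $s=0$. Thus $\E\Phi=O(s^2)$, and~\eqref{eq:M} gives the expansion of $\psi'$.

Under the weights $\pi_r$, the variable $\rho$ has mean $a$. Let $V_2$ and $V_3$ be its second and third central moments. Then
\[
a_3=V_2+a^2-a,\qquad a_4=V_3+(3a-1)V_2+a^3-a^2+a.
\]
In particular $\Phi\ge-2a$, so $M'\le1+(n-2)M\le1+2M$ when $n\le4$.

Now let $k\ge4$. Substituting in~\eqref{eq:Phi} gives
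\[
\cG\Phi+2k\Phi=a^2(6k-4-4a)+(10k-16-30a)V_2-16V_3.
\]
We show that this is non-negative. Write $a=kz^2$ with $0\le z\le1$. By Cauchy--Schwarz, $\rho_r-a\le D:=kz(1-z)$. If $D=0$, then $V_2=V_3=0$ and the claim is clear. Otherwise, the inequality $\sum_r\pi_r(D-\rho_r+a)(\rho_r-a+V_2/D)^2\ge0$ gives $V_3\le DV_2-V_2^2/D$. Moreover,
\[
25a+(10k-16-30a-16D)=11kz^2-16kz+10k-16\ge\tfrac{46}{11}k-16\ge0.
\]
Therefore, minimizing first over $V_2$ and then over $z$,
\begin{align*}
\cG\Phi+2k\Phi&\ge a^2(6k-4-4a)-25aV_2+16V_2^2/D\ge a^2(6k-4-4a-10D)\\
&=a^2\big(6k-4-k(10z-6z^2)\big)\ge a^2\big(\tfrac{11}6k-4\big)\ge0.
\end{align*}
It follows that $e^{2ks}\E\Phi$ is nondecreasing, so $\E\Phi\ge0$. By~\eqref{eq:M}, $M'\le1+2M$ also holds for $n=5,6$.

For all $n\le6$ and $s>0$ we thus have $M'<(1+M)^2$. Integrating gives $M/(1+M)<s$, which is the claimed bound.
\end{proof}

\subsection{Recovery Threshold}\label{app:main}

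For a balanced assignment $\tau$, let $\ell_\tau$ be the log-density of $\cN(0,\Sigma_\tau)$ with respect to $\cN(0,I)$. The operator $\cD(P_\tau)$ has eigenvalues in $\{0,1,2\}$, so $\ell_\tau(B)$ is a constant plus a fixed linear combination of $\|BP_\tau\|_F^2$ and $\|P_\tau BP_\tau\|_F^2$. Since $P_\tau$ has rank $k$,
\begin{equation}\label{eq:lip}
|\ell_\tau(B_1)-\ell_\tau(B_2)|\le C\|(B_1-B_2)P_\tau\|\,(\|B_1\|+\|B_2\|).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $N$ there are finitely many graphs, and the graph is connected with probability tending to one. By Theorem~\ref{thm:gauss}, it suffices to consider estimators based on $(\Lambda,\zeta)$. Write $\delta=\delta_f$.

\emph{The value of $\delta_n^*$.} By Lemma~\ref{lem:scalar}, the function maximized in~\eqref{eq:F} at $h=0$ is
\[
\frac k4(\delta^2-1)y^2+\frac k{12}\big((n-4)\delta^3-2\big)y^3+O(y^4).
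\]
Hence $\delta_n^*\le1$. If $n\ge7$, then $F(1,0)>0$, and so $\delta_n^*<1$ by continuity. Also $\delta_n^*>0$, since $\psi(s)\le Cs^2$ on $[0,1]$ and $y+\log(1-y)\le-y^2/2$. If $n\le6$, integrating the bound in Lemma~\ref{lem:scalar} shows that $y=0$ is the unique maximizer at $\delta=1$, so $\delta_n^*=1$. For every $n$ and $\delta<\delta_n^*$, it is the unique maximizer because $\psi$ is strictly increasing.

\emph{Impossibility.} Assume that $y=0$ is the unique maximizer at $h=0$. Then maximizers $y_h$ tend to $0$ as $h\to0$. Since $\psi'(0)=0$,
\begin{equation}\label{eq:oh}
0\le F(\delta,h)\le\psi(h+\delta y_h)-\psi(\delta y_h)=o(h).
\end{equation}
We give the estimator the data $\mathsf D=(B',d,\zeta')$ of Lemma~\ref{lem:reduction}, which determine $(\Lambda,\zeta)$ with probability tending to one. Let $Y$ be as in Lemma~\ref{lem:free}, and let
\[
\pi(\tau\mid B,Y)\propto\exp\big(\ell_\tau(B)+\sqrt h\,\tr(X_\tau^\top Y)\big)
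\]
be the posterior of the reduced model. Write $\Ent$ for Shannon entropy. The difference $-\E\log\pi(\phi\mid B',Y)-\Ent(\phi\mid\mathsf D,Y)$ is the expected relative entropy of the true posterior with respect to $\pi$. By the chain rule and Lemma~\ref{lem:reduction}(2), it is $o(N)$. By~\eqref{eq:lip} and Lemma~\ref{lem:reduction}(3), replacing $B'$ by $B^0$ changes $\E\log\pi(\phi\mid B',Y)$ by $o(N)$. Hence
\[
\Ent(\phi\mid\mathsf D,Y)=\Ent(\phi\mid B^0,Y)+o(N).
\]
We subtract this from the same identity at $h=0$ and apply Lemma~\ref{lem:free}. Since $F(\delta,0)=0$, the conditional mutual information satisfies
\begin{equation}\label{eq:info}
I(\phi;Y\mid\mathsf D)=I(\phi;Y\mid B^0)+o(N)=N\big(kh/2-F(\delta,h)\big)+o(N).
\end{equation}

Let $\hat\phi$ be any function of $\mathsf D$. Let $\mathsf C$ be the table of the counts $\#\{i:\phi(i)=r,\hat\phi(i)=s\}$, which has entropy $O(\log N)$. Let $\hat X$ be obtained by averaging the rows of $X$ over each estimated community. It is a function of $(\mathsf D,\mathsf C)$. The capacity bound for a Gaussian channel gives
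\[
I(\phi;Y\mid\mathsf D)\le\Ent(\mathsf C)+\frac h2\E\|X-\hat X\|_F^2=O(\log N)+\frac h2\big(Nk-\E\|\hat X\|_F^2\big).
\]
With~\eqref{eq:info}, this yields $\limsup_N\E\|\hat X\|_F^2/N\le2F(\delta,h)/h$ for every $h>0$. By~\eqref{eq:oh}, the limit is zero. Finally,
\[
n\agr(\phi,\hat\phi)-1=\max_{\varsigma}\frac1N\sum_i\langle\hat X_i,x_{\varsigma(\hat\phi(i))}\rangle\le\sqrt{k\|\hat X\|_F^2/N},
\]
so the expected agreement tends to $1/n$.

\emph{Possibility.} Assume that $F_0=F(\delta,0)>0$. Let $\mathcal Z(B)$ be the average of $e^{\ell_\tau(B)}$ over balanced $\tau$, and let $\pi_B(\tau)\propto e^{\ell_\tau(B)}$. By symmetry, the law of $\log\mathcal Z(B^0)$ given $\phi$ does not depend on $\phi$. Its mean is $NF_0+o(N)$ by Lemma~\ref{lem:free}. Its variance is $O(N)$ by~\eqref{eq:lip} and the Gaussian Poincar\'e inequality. In the coupling of Lemma~\ref{lem:reduction}(3), we conclude from~\eqref{eq:lip} that $\log\mathcal Z(B)/N\to F_0$ in probability.

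The matrix $G'=\Sigma_\phi^{-1/2}B^0$ is standard Gaussian, so $\E\mathcal Z(G')=1$. The difference $B^0-G'$ is a fixed linear combination of $P_\phi B^0$, $B^0P_\phi$ and $P_\phi B^0P_\phi$. Define
\[
r(\tau)=\|P_\phi P_\tau\|_F^2+\|P_\phi BP_\tau\|_F^2/N.
\]
Fix a small $\eta>0$. With probability tending to one, $B$, $B^0$ and $G'$ have norm at most $C\sqrt N$, and $\|B-B^0\|\le\eta\sqrt N$. On this event, every $\tau$ with $r(\tau)\le\eta^2$ has $\|(B-G')P_\tau\|\le C\eta\sqrt N$, and hence $\ell_\tau(B)\le\ell_\tau(G')+C\eta N$. If $C\eta<F_0$, then
\[
\pi_B(r\le\eta^2)\le e^{C\eta N}\mathcal Z(G')/\mathcal Z(B)\to0\quad\text{in probability.}
\]
Let $\bar P=\E[P_\phi\mid B]$, computed in the KSBM. For large $N$,
\[
\frac{\eta^2}2\le\E\Big[1_{\|B\|\le C\sqrt N}\sum_\tau\pi_B(\tau)\,r(\tau)\Big]=\E\Big[1_{\|B\|\le C\sqrt N}\sum_\tau\pi_B(\tau)\tr\Big(\bar P\Big(P_\tau+\frac{BP_\tau B^\top}N\Big)\Big)\Big]\le C'\,\E\|\bar P\|.
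\]
Our estimator forms $B$ from $\Lambda$, and draws $\hat\phi$ from the conditional law of $\phi$ given $B$. Then $\E\tr(P_\phi P_{\hat\phi})=\E\|\bar P\|_F^2\ge c$. The matrix $\mathsf C/m$ is doubly stochastic, so it is an average of permutation matrices. Therefore
\[
n\agr(\phi,\hat\phi)\ge\|\mathsf C/m\|_F^2=1+\tr(P_\phi P_{\hat\phi}),
\]
and the expected agreement is at least $(1+c)/n$.
\end{proof}

\subsection{Spectral Estimators}\label{app:spectral}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Write $\delta=\delta_f$ and $\Gamma=\Pi B^0\Pi/\sqrt N$. By Lemma~\ref{lem:reduction}(3), $y^*(\imath\Gamma)y=\|\Gamma\|+o_{\mathbb P}(1)$. Condition on $\phi$, and choose an orthonormal basis of $\one^\perp$ consisting of $k$ vectors in the range of $P_\phi$ and $N-n$ bulk vectors. The entries of $\Gamma$ above the diagonal are independent. Their variances are $1/N$, $(1+\delta)/N$ or $(1+2\delta)/N$ when two, one or none of the indices are in the bulk. By Lemma~\ref{lem:edge}(1), the bulk block has norm $2+o_{\mathbb P}(1)$.

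Let $\delta\le1$. Fix $0<s<1$ and put $2\eta=1/s-s$. The vector equal to $s$ on the bulk and to $1/(2\eta)$ elsewhere is $(s+1/s+o(1))$-admissible. We have $s\le1/(2\eta)$ and $s+1/s\le2+\eta^2$. Lemma~\ref{lem:edge}(2) gives $2+\eta|P_\phi y|^2\le2+\eta^2+o_{\mathbb P}(1)$, and $\eta$ is arbitrarily small.

Let $\delta>1$. If $g$ is $z$-admissible and $\bar g$ is its bulk average, then Jensen's inequality gives
\[
z\ge(1-o(1))\max\{\bar g+1/\bar g,\,(1+\delta)\bar g\}\ge(1-o(1))(1+\delta)/\sqrt\delta.
\]
Hence $\|\Gamma\|\ge2+c$ with probability tending to one. On the other hand, $y^*(\imath\Gamma)y\le2+2\|\Gamma\|\,|P_\phi y|+o_{\mathbb P}(1)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:windows}]
We repeat the proof of Theorem~\ref{thm:gauss} on each window. Changing the base point changes $\Pi L(\eta^0)\Pi$ by a term bounded in $L^2$. The martingales of different windows have zero covariation, so their Gaussian limits are independent.

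Now condition on $\phi$ and on a graph with $\|\Delta\|,\|\Xi\|\le N^{-1/3}$, in the notation of Appendix~\ref{app:reduction}. Let $S=(JNv_f(\lin,\lin))^{-1}\sum_j\Lambda_j^\top\Lambda_j$. Its expectation is diagonal in the basis $(e_\alpha)$. Summing the variances in each row gives $\|\E S-\Pi-\delta_f\tilde P\|=o(1)$, and we know that $\|\tilde P-P_\phi\|=o(1)$. For a fixed real unit vector $y$, the vectors $\Lambda_jy$ are independent and Gaussian, with covariance at most $CI$. Bernstein's inequality gives
\[
\mathbb P\big(|y^\top(S-\E S)y|>t\big)\le2\exp\big(-cJN\min(t,t^2)\big).
\]
A union bound over a $\frac14$-net of size $9^N$ shows that $\|S-\Pi-\delta_fP_\phi\|\le C/\sqrt J$ with probability tending to one. Since $\delta_f>0$, the Davis--Kahan theorem completes the proof.
\end{proof}

\end{document}
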